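\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\vmax}{\overline{v}}
\newcommand{\vmin}{\underline{v}}
\newcommand{\HRule}{\noindent\rule{\linewidth}{0.3mm}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks

\title{Continuous Assortment Optimization with Logit Choice Probabilities and a Limited Catalog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textit{Abstract.} A seller offers subsets of the unit interval, each of volume at most $c<1$, to $T$ customers who follow a continuous logit model with an unknown Lipschitz preference function. Peeters, den Boer and Mandjes showed that the optimal regret is of order $T^{2/3}$, up to a logarithmic factor, and observed that the seller has to explore the entire product space. We determine how far this exploration can be reduced. Call the set of products that are ever offered the \emph{catalog}. In the worst case, the exponent $2/3$ is attainable if and only if the catalog may have volume $c(1+\log(1/c))$. Below this critical budget the optimal exponent is a staircase with infinitely many steps $3/4,\,9/13,\,27/40,\ldots$, which jumps exactly at the volumes $c(1+m(1-c^{1/m}))$, $m=1,2,\ldots$. Our lower and upper bounds match up to a factor $(\log T)^{1/3}$ for every capacity and every budget, including the jump points. For general Lipschitz classes we express the jumps in terms of ties between products. Finally, if the horizon is unknown, every budget below $1$ forces linear regret.

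\section{Introduction}

\subsection{Background and motivation}
Many products have an attribute that can be varied continuously, such as the term of a loan or the deductible of an insurance contract. \citet{PBM} represent such a product space by the unit interval and study a seller who offers a subset of it to each of $T$ customers. The customers follow a logit model whose preference function the seller has to learn. Without a capacity constraint the optimal regret is of order $\log T$. If assortments may have volume at most $c<1$, it is of order $T^{2/3}$ up to a logarithmic factor, and the authors point out that the seller must then explore all of the product space.

The exponent $2/3$ cannot be improved, but it is not clear how much exploration is needed to attain it. This matters because a product has to be designed, approved and supported once it is offered, and withdrawing it does not recover that effort. We call the set of products that are offered at least once the \emph{catalog}, and we impose a budget $b$ on its volume. A seller who knows the preference function needs only $b=c$. The model of \citet{PBM} has $b=1$.

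One might expect any budget $b>c$ to suffice. Since the preference function is Lipschitz, a thin and evenly spread set of test products reveals it at the optimal statistical rate, up to a constant. We show that this expectation is wrong. To earn while learning, the seller must fill her capacity with products that she cannot yet tell apart. Some of them later turn out to be inferior and have to be replaced, and the same then happens to their replacements. The budget determines how many such rounds she can afford.

\subsection{Contributions}
For $m=0,1,2,\ldots$ let
\begin{equation}\label{eq:steps}
b_m:=c\bigl(1+m(1-c^{1/m})\bigr),\qquad \theta_m:=\Bigl(\sum_{i=0}^{m+1}3^{-i}\Bigr)^{-1},
\end{equation}
where $b_0:=c$. These sequences converge monotonically to $b_\infty:=c(1+\log(1/c))<1$ and $\theta_\infty:=2/3$.
\begin{quotation}
\noindent$\circ$ Our main result is a lower bound. With a budget below $b_{m+1}$, every policy has regret $\Omega(T^{\theta_m})$. This holds for the instance of \citet{PBM}, and for every other Lipschitz class that contains, in its interior, a function under which all products are tied. The policy may randomize, may change its assortment after every customer, and needs to meet the budget only in expectation.

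\noindent$\circ$ We construct policies whose catalog never exceeds $b_m$ and whose regret is $\mathcal{O}(T^{\theta_m}(\log T)^{1-\theta_m})$, for $0\leqslant m\leqslant\infty$. This determines the regret exponent for every budget. For instance, if $c=0.1$, the exponent $2/3$ requires about one third of the product space, and no more.

\noindent$\circ$ For arbitrary marginal revenue functions and Lipschitz classes, we prove corresponding bounds in which the jumps are determined by the ties that the class admits.

\noindent$\circ$ We show that these savings depend on knowing the horizon. A policy that does not use $T$ and obeys a budget $b<1$ has linear regret on some fixed instance.
\end{quotation}

\subsection{Organization of the paper}
Section~\ref{sec:lit} reviews related work and Section~\ref{sec:model} states the model. Section~\ref{sec:main} contains the policies and the matching bounds. Section~\ref{sec:ext} treats general classes and unknown horizons, Section~\ref{sec:num} tabulates the staircase, and Section~\ref{sec:disc} lists what remains open. The main text explains the arguments, and the appendices contain the proofs.

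\section{Literature}\label{sec:lit}
Learning a capacitated assortment under the discrete multinomial logit (MNL) model was studied by \citet{RSS}, \citet{AAGZ} and \citet{CW}, among others. The continuous model is due to \citet{PBM}. We use their description of optimal assortments as level sets, which builds on \citet{RSS}. We also use their baseline preference function, under which all assortments of volume $c$ are optimal.

Several papers restrict the seller's experiments in other ways. \citet{DLZZ} bound the number of assortment and item switches in the discrete MNL model, and \citet{ABE} limit the number of experimental assortments. \citet{FM} study bandits in which a discarded arm cannot be played again. A catalog budget allows any number of switches among products that were offered before. We are not aware of earlier regret bounds under such a budget in the continuous model.

Staircases of regret exponents are known for bandits with few batches \citep{PRCS,GHRZ} or few switches \citep{SX}. The closest result is by \citet{JM}, who obtain the exponent $(1-\gamma)/(1-\gamma^M)$ for nonparametric contextual bandits with $M$ batches, where $\gamma$ depends on smoothness, dimension and margin. Our $\theta_m$ equals this expression for $\gamma=1/3$ and $M=m+2$, and we use their time grid. Their lower bound uses a separate family of instances for each batch. We have no batches to count. To identify the volumes $b_m$, we have to show that the catalog grows at all time scales on one and the same random instance.

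Our update rule combines elimination on successively finer bins \citep{PR,JM} with the accept-and-reject principle for selecting several arms \citep{BWV}. Spreading a resource evenly over a shrinking set, against an adversary who shrinks that set at random, is the mechanism behind the harmonic sums in online matching \citep{KVV} and paging \citep{Fiat}. Nested perturbations at several scales appear in the lower bounds of \citet{KSU}.

\section{Model}\label{sec:model}
Products are the points of $[0,1]$. The marginal revenue function $w:[0,1]\to[0,1]$ is known and continuously differentiable, with $0<w'\leqslant Q$. Fix a capacity $c\in(0,1)$, and let $\cS$ be the collection of Borel sets $S\subseteq[0,1]$ with Lebesgue measure $\vol(S)\leqslant c$. A customer who is offered $S\in\cS$ makes a choice $X\in S\cup\{\emptyset\}$ with
\[
\P(X\in A)=\frac{\int_Av}{1+\int_Sv}\quad(A\subseteq S),\qquad \P(X=\emptyset)=\frac1{1+\int_Sv}.
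\]
The expected revenue and its optimal value are
\[
r(S,v):=\frac{\int_Svw}{1+\int_Sv},\qquad \varrho^*(v):=\sup_{S\in\cS}r(S,v).
\]
The preference function $v$ is unknown. It belongs to the class $\cV$ of all $L$-Lipschitz functions $[0,1]\to[\vmin,\vmax]$, where $0<\vmin<\vmax$ and $L>0$ are known. The \emph{interior} $\cV^\circ$ consists of the functions with values in $(\vmin,\vmax)$ and Lipschitz constant less than $L$.

In period $t\in[T]:=\{1,\ldots,T\}$ a policy $\pi$ selects $S_t\in\cS$ and observes the choice $X_t$. The selection may depend measurably on past observations and on an independent random seed. Except in Section~\ref{sec:anytime}, it may also depend on $T$, as does the capacitated policy of \citet{PBM}. The regret is
\[
\Delta_\pi(T,v):=\sum_{t=1}^T\E\bigl[\varrho^*(v)-r(S_t,v)\bigr],\qquad \Delta_\pi(T):=\sup_{v\in\cV}\Delta_\pi(T,v).
\]
The \emph{catalog} at time $t$ is $F_t:=S_1\cup\dots\cup S_t$. A policy \emph{obeys the budget} $b\in[c,1]$ if $\vol(F_T)\leqslant b$ almost surely, for every $v\in\cV$. We write $\Delta^*(T,b)$ for the infimum of $\Delta_\pi(T)$ over these policies.

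Our upper bounds need no further assumptions. They are sharp under the following one.
\begin{assumption}\label{A}
For some $s\in(0,w(0))$, the function $v_0(x):=s/\bigl(c(w(x)-s)\bigr)$ belongs to $\cV^\circ$.
\end{assumption}

\begin{remark}
For every $c$ and every $w$ with $w(0)>0$, Assumption~\ref{A} holds once the class is large enough. The lower-bound instance of \citet{PBM} has $c\leqslant\frac14$, $s=0.8c$, $w(x)=s+(1-s)/(2-x)$, $\vmin<0.79$ and $\vmax\geqslant4$. There $v_0(x)=0.8(2-x)/(1-s)$, so the assumption holds for every $L>1$. Those authors also require $v$ to be differentiable. Under Assumption~\ref{A}, all our hard instances are continuously differentiable.
\end{remark}

\section{Continuous assortment optimization with a catalog budget}\label{sec:main}
In this section we determine the growth rate of $\Delta^*(T,b)$ for every $b$. The proofs are in Appendix~A. The growth of the catalog is governed by the functions
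\begin{equation}\label{eq:phi}
\varphi_m(q,z):=\int_0^z\Bigl(\frac q{q+y}\Bigr)^{1+1/m}{\rm d}y,\qquad q,z\geqslant0,\quad m\in\{1,2,\ldots,\infty\}.
\end{equation}
They are continuous in $(q,z)$ and non-decreasing in $q$, $z$ and $m$. For $q>0$ and finite $m$,
\[
\varphi_m(q,z)=mq\Bigl(1-\Bigl(\frac q{q+z}\Bigr)^{1/m}\Bigr),\qquad \varphi_\infty(q,z)=q\log\frac{q+z}q.
\]
In particular, $b_m=c+\varphi_m(c,1-c)$.

\subsection{Full information optimal solution}
For every $\varrho$ and $S$,
\begin{equation}\label{eq:lin}
\Bigl(1+\int_Sv\Bigr)\bigl(\varrho-r(S,v)\bigr)=\varrho-\int_Sv\,(w-\varrho).
\end{equation}
This reduces the seller's problem to maximizing an integral. Let $f$ be a bounded Borel function. Call $\ell\geqslant0$ a \emph{threshold} for $f$ if $\vol\{f>\ell\}\leqslant c$ and, in case $\ell>0$, also $\vol\{f\geqslant\ell\}\geqslant c$. Define
\begin{align*}
G(S;f,\ell)&:=\ell\,(c-\vol(S))+\int_{[0,1]\setminus S}(f-\ell)^++\int_S(\ell-f)^+,\\
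\lev_A(f)&:=\sup\bigl(\{0\}\cup\{u>0:\vol\{x\in A:f(x)\geqslant u\}\geqslant c\}\bigr).
\end{align*}
The next lemma restates the solution of \citet{PBM} in the form that we need.

\begin{lemma}\label{lem:full}
\begin{itemize}
\item[\rm(i)] If $\ell$ is a threshold for $f$, then $\max_{S'\in\cS}\int_{S'}f$ is attained by a subset of $\{f\geqslant\ell\}$. It equals $\int_Sf+G(S;f,\ell)$ for every $S\in\cS$.
\item[\rm(ii)] $\lev_{[0,1]}(f)$ is a threshold for $f$, and $|\lev_A(f)-\lev_A(\tilde f)|\leqslant\sup_A|f-\tilde f|$.
\item[\rm(iii)] $\varrho=\varrho^*(v)$ if and only if $\max_{S\in\cS}\int_Sv\,(w-\varrho)=\varrho$.
\item[\rm(iv)] $|r(S,\tilde v)-r(S,v)|\leqslant\sup_S|\tilde v-v|$ for bounded $v,\tilde v\geqslant0$.
\end{itemize}
\end{lemma}

Given $v\in\cV$, we write $\varrho^*=\varrho^*(v)$, $h:=v\,(w-\varrho^*)$ and $\ell:=\lev_{[0,1]}(h)$. By \eqref{eq:lin} and Lemma~\ref{lem:full},
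\begin{equation}\label{eq:gap}
0\leqslant\varrho^*-r(S,v)\leqslant\varrho^*-\int_Sh=G(S;h,\ell),\qquad S\in\cS.
\end{equation}
Up to null sets, an optimal assortment therefore contains $\{h>\ell\}$ and avoids $\{h<\ell\}$. The products in $\{h=\ell\}$ are \emph{tied}. Let
\[
q(v):=c-\vol\{h>\ell\},\qquad z(v):=\bigl(\vol\{h\geqslant\ell\}-c\bigr)^+,\qquad b_m(v):=c+\varphi_m(q(v),z(v)).
\]
Here $q(v)$ is the capacity left for tied products, and $z(v)$ is the volume of tied products that do not fit. Since $h$ has at most one zero, $z(v)>0$ implies $\ell>0$.

For example, let $0\leqslant x_0<1-c$ and $0<s<w(x_0)$, and put
\begin{equation}\label{eq:flat}
v(x)=\frac{s}{c\,\bigl(w(\max\{x,x_0\})-s\bigr)}.
\end{equation}
Then $v\,(w-s)$ equals $s/c$ on $[x_0,1]$ and is smaller elsewhere. Hence $\varrho^*=s$, $q(v)=c$ and $z(v)=1-c-x_0$. Taking $x_0=0$ shows that the function in Assumption~\ref{A} has $b_m(v_0)=b_m$.

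\subsection{A policy for incomplete information}
Our policies divide the products into accepted, rejected and undecided ones. They offer the accepted products and spread the remaining capacity evenly over the undecided ones. The spreading follows a fixed pattern, so that products already in the catalog are reused first.

Let $\Lambda:=3\log T$ and $K:=(1+\vmax)\bigl(4(1+\vmax)^2+L+Q\bigr)$. Let $N$ be the smallest power of two with $N\geqslant T^{1/3}$. A \emph{cell of width} $\delta\in\{1,\frac12,\frac14,\ldots\}$ is an interval $[(i-1)\delta,i\delta)\subseteq[0,1)$; we ignore the point $1$. The \emph{comb}
\[
\Gamma[\alpha,\beta):=\{x\in[0,1):\alpha\leqslant Nx-\lfloor Nx\rfloor<\beta\},\qquad0\leqslant\alpha\leqslant\beta\leqslant1,
\]
fills a fraction $\beta-\alpha$ of every cell of width at least $1/N$.

A \emph{state} is a triple $\sigma=(P,A,\delta)$, where $P\subseteq A$ are unions of cells of width $\delta\geqslant1/N$ and $\vol(P)\leqslant c$. Products in $P$ are accepted, those in $U:=A\setminus P$ are undecided, and the others are rejected. Put
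\[
q:=c-\vol(P),\qquad z:=(\vol(A)-c)^+,\qquad d:=\frac q{q+z},
\]
with $d:=0$ if $q=0$. Then $d\vol(U)=\min\{q,\vol(U)\}$. The assortment of $\sigma$, and its \emph{copy of weight} $\mu$ at offset $\alpha\in[0,1-\mu]$, are
\begin{align*}
S(\sigma)&:=P\cup\bigl(U\cap\Gamma[0,d)\bigr),\\
S(\sigma;\alpha,\mu)&:=\bigl(P\cap\Gamma[\alpha,\alpha+\mu)\bigr)\cup\bigl(U\cap\Gamma[\alpha,\alpha+\mu d)\bigr).
\end{align*}
Their volumes are $\min\{c,\vol(A)\}$ and $\mu\min\{c,\vol(A)\}$. The initial state is $\sigma_0:=(\emptyset,[0,1),1)$, for which $d=c$.

Suppose that an assortment $S$ containing a copy of weight $\mu$ has been offered for $n$ periods. Let $n_B$ be the number of purchases in a cell $B$ and $n_\emptyset$ the number of no-purchases. The state is then revised as follows.

\medskip\HRule
\begin{center}{\tt Update$(\sigma,\mu,n)$}\end{center}
{\tt 1. Resolution.} If $d=0$, return $\sigma$. Let $\delta'$ be the smallest number $2^k$, $k\in\mathbb{Z}$, with $\delta'^3\geqslant\Lambda/(\mu dn)$. If $\delta'\geqslant\delta$, return $\sigma$.\\
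{\tt 2. Estimation.} On each cell $B\subseteq A$ of width $\delta'$, with midpoint $x_B$, let
\[
\hat v:=\frac{n_B}{\vol(S\cap B)\max\{n_\emptyset,\,n/(1+\vmax)\}},\qquad \hat h:=\hat v\,(w(x_B)-\hat\varrho),
\]
where $\hat\varrho:=\sup\{r(S',\hat v):S'\in\cS,\ S'\subseteq A\}$. Let $\hat\ell:=\lev_A(\hat h)$.\\
{\tt 3. Decision.} Let $P':=P\cup\{x\in U:\hat h>\hat\ell+2K\delta'\}$ and $A':=A\setminus\{x\in U:\hat h<\hat\ell-2K\delta'\}$. Return $(P',A',\delta')$ if $\vol(P')\leqslant c$, and $\sigma$ otherwise.

\HRule\medskip

The first policy has parameters $m\in\{1,2,\ldots,\infty\}$ and $\mu\in(0,1]$. It runs a thin pilot, then fills the capacity, and revises the assortment at most $m$ times after that.

\medskip\HRule
\begin{center}{\tt Spread-and-Replace Policy SRP$(m,\mu)$}\end{center}
{\tt 1. Initialization.} Let $R:=T^{\theta_m}\Lambda^{1-\theta_m}$ and $n_0:=\lceil R\rceil$. For $j\geqslant1$ let $n_j:=\lceil R\,(n_{j-1}/\Lambda)^{1/3}\rceil$ if $m<\infty$, and $n_j:=2n_{j-1}$ if $m=\infty$.\\
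{\tt 2. Pilot.} Offer $S(\sigma_0;0,\mu)=\Gamma[0,\mu c)$ for $n_0$ periods. Let $\sigma_1:={\tt Update}(\sigma_0,\mu,n_0)$.\\
{\tt 3. Stages $j=1,2,\ldots$.} Offer $S(\sigma_j)$ for $n_j$ periods. Let $\sigma_{j+1}:={\tt Update}(\sigma_j,1,n_j)$.\\
{\tt 4. Terminate} as soon as $T$ periods have passed.

\HRule\medskip

The second policy is meant for $b=c$ and never withdraws a product. It commits its capacity in portions of doubling size, each chosen with the information gathered from the previous one.

\medskip\HRule
\begin{center}{\tt Gradual Commitment Policy GCP}\end{center}
{\tt 1. Initialization.} Let $R:=T^{3/4}\Lambda^{1/4}$, $J:=\log_2N$, $\mu_0:=1/N$, and $\mu_j:=2^{j-1}/N$ for $j\in[J]$. Let $\alpha_j:=\sum_{i<j}\mu_i$ and $n_j:=\lceil\mu_jR\rceil$.\\
{\tt 2. Stages $j=0,\ldots,J-1$.} Offer $\bigcup_{i\leqslant j}S(\sigma_i;\alpha_i,\mu_i)$ for $n_j$ periods. Let $\sigma_{j+1}:={\tt Update}(\sigma_j,\mu_j,n_j)$.\\
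{\tt 3. Final stage.} Offer $\bigcup_{i\leqslant J}S(\sigma_i;\alpha_i,\mu_i)$ in all remaining periods.\\
{\tt 4. Terminate} as soon as $T$ periods have passed.

\HRule

\subsection{Regret upper bound}
\begin{theorem}\label{th:upper}
Let $m\in\{0,1,\ldots,\infty\}$. Let $\pi$ be {\rm GCP} if $m=0$, and {\rm SRP}$(m,c)$ otherwise. Then $\vol(F_T)\leqslant b_m$ for every realization, and there is a $\overline C>0$ such that, for all $T\geqslant2$,
\[
\Delta_\pi(T)\leqslant\overline C\,T^{\theta_m}(\log T)^{1-\theta_m}.
\]
\end{theorem}

The proof has a statistical part and a deterministic part. Call a state \emph{valid} if $h>\ell$ on $P$, $h<\ell$ outside $A$, and $|h-\ell|\leqslant4K\delta$ on $U$. Let $\err(\sigma):=\delta\min\{q,\vol(U)\}$.

\begin{proposition}\label{prop:update}
The state $\sigma_0$ is valid. For every valid state $\sigma$ the following holds.
\begin{itemize}
\item[\rm(i)] $\varrho^*-\int_{S(\sigma)}h\leqslant8K\err(\sigma)$.
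\item[\rm(ii)] Let $n\leqslant T$. With probability at least $1-6T^{-2}$, the state $\sigma'={\tt Update}(\sigma,\mu,n)$ is valid, its width is at most $2(\Lambda/(\mu dn))^{1/3}$ if $d>0$, and $\err(\sigma')\leqslant2(\Lambda/(\mu n))^{1/3}$.
\end{itemize}
\end{proposition}

The last bound does not involve $d$. Learning is slow when $d$ is small, but then little capacity is at stake. The deterministic part bounds the catalog, whether or not the states are valid.

\begin{proposition}\label{prop:catalog}
Let $k\geqslant1$, and let $\sigma_1,\ldots,\sigma_{k+1}$ be states with $P_1\subseteq\dots\subseteq P_{k+1}\subseteq A_{k+1}\subseteq\dots\subseteq A_1$ and associated numbers $q_j,z_j,d_j$. Let $q>0$ satisfy $q\geqslant q_1$, and let $\eta\in[0,1]$. Then $F:=\Gamma[0,\eta)\cup\bigcup_{j=1}^{k+1}S(\sigma_j)$ satisfies
\[
\vol(F)\leqslant c+\varphi_k(q,z_1)+\eta.
\]
If $\eta\leqslant q/(q+z_1)$, the last term can be replaced by $\eta(1-c-z_1)$.
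\end{proposition}

To see where $b_m$ comes from, suppose that nothing is accepted and that $A_j$ has volume $a_j$. The $j$-th revision replaces a volume $c(1-a_{j+1}/a_j)$. With $a_1=1$ and $a_{m+1}=c$, the sum of these volumes is largest when all ratios $a_{j+1}/a_j$ equal $c^{1/m}$. The last statement of the proposition shows that a pilot of volume $c^2$ adds nothing to this worst case. This is why the theorem covers the jump points themselves.

\subsection{Regret lower bound}\label{sec:lower}
We now construct a random instance that forces this worst case on every policy. Fix $v_0\in\cV^\circ$ with $q:=q(v_0)>0$ and $z:=z(v_0)>0$. In this subsection $h$ and $\ell>0$ belong to $v_0$. Let
\[
s:=\varrho^*(v_0)>0,\qquad H:=\{h>\ell\},\qquad Z:=\{h=\ell\},
\]
so that $\vol(H)=c-q$ and $\vol(Z)=q+z$. Under Assumption~\ref{A} one can take $H=\emptyset$ and $Z=[0,1]$.

Choose an integer $M\geqslant1$, a number $p\in(0,1)$ with
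\begin{equation}\label{eq:p}
(q+z)\,p^M>q,
\end{equation}
a number $\kappa\in(0,\frac12]$, and cell widths $1=\delta_0\geqslant\delta_1\geqslant\dots\geqslant\delta_M$. For every $j\in[M]$ and every cell $B$ of width $\delta_j$, draw an independent bit $\omega_{j,B}$ that equals one with probability $p$. Let $E_0:=[0,1)$, and let $E_j$ be the union of the cells $B\subseteq E_{j-1}$ of width $\delta_j$ with $\omega_{j,B}=1$. Each of the other cells $[y,y+\delta_j)\subseteq E_{j-1}$ receives a \emph{dent}
\[
g_\omega(x):=\kappa\,\delta_j\,\psi\Bigl(\frac{x-y}{\delta_j}\Bigr),\qquad\psi(u):=u^2(1-u)^2.
\]
Outside the dented cells we put $g_\omega:=0$. The dented cells are disjoint, so $g_\omega$ is continuously differentiable with $0\leqslant g_\omega\leqslant\kappa\delta_1$ and $|g_\omega'|\leqslant\kappa$. Define
\[
f_\omega:=h\,(1-g_\omega),\qquad\lambda_\omega:=\frac s{\max_{S\in\cS}\int_Sf_\omega},\qquad v_\omega:=\lambda_\omega\,v_0\,(1-g_\omega).
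\]
The maximum equals $\max_{S\in\cS}\int_Sh^+(1-g_\omega)$ and so lies in $[(1-\kappa)s,s]$. Thus $1\leqslant\lambda_\omega\leqslant1/(1-\kappa)$. Since $v_0\in\cV^\circ$, there is a $\kappa_0\in(0,\frac12]$, depending only on $v_0$ and $\cV$, such that all $v_\omega$ belong to $\cV$ when $\kappa\leqslant\kappa_0$. We assume this from now on. Since $v_\omega(w-s)=\lambda_\omega f_\omega$, Lemma~\ref{lem:full}(iii) gives $\varrho^*(v_\omega)=s$ for every $\omega$.

Let $Z_j:=Z\cap E_j$ be the set of tied products that survive the first $j$ levels, and let
\[
Y_j(S):=c-\vol\bigl(S\cap(H\cup Z_j)\bigr)\in[0,c]
\]
be the capacity that $S$ does not spend on $H\cup Z_j$. Note that
\begin{equation}\label{eq:Y}
\vol(S\cap Z_j)\geqslant q-Y_j(S).
\end{equation}
Fix a policy $\pi$, and let $\E$ also average over $\omega$. The first step shows that a policy with small regret must move its capacity to the survivors of each level.

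\begin{proposition}\label{prop:move}
For every $\varepsilon\in(0,1)$ there are $C_1,\bar\delta>0$, independent of $\pi$, $T$ and the widths, such that if $\delta_1\leqslant\bar\delta$, then
\[
\frac1t\sum_{u=1}^t\E[Y_j(S_u)]\leqslant3\varepsilon+C_1\frac{\Delta_\pi(T)}{t\,\delta_j},\qquad j=0,\ldots,M,\quad t\in[T].
\]
\end{proposition}

The second step shows that products selected before time $\delta_j^{-3}$ survive level $j$ hardly more often than products selected at random.

\begin{proposition}\label{prop:blind}
There is a $C_0>0$, depending only on $s$, $\vmin$ and $\vmax$, with the following property. Let $j\in[M]$ and $t\delta_j^3\leqslant2$. Let $W$ be a random set determined by $X_1,\ldots,X_t$ and by random seeds independent of $\omega$. Then
\[
\E\bigl[\vol\bigl(W\cap(Z_{j-1}\setminus Z_j)\bigr)\bigr]\geqslant(1-p)\,\E\bigl[\vol(W\cap Z_{j-1})\bigr]-C_0\kappa.
\]
\end{proposition}

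We choose the widths so that the policy must settle on $Z_{j-1}$ before it can learn $Z_j$. Each level then leaves a volume of about $q(1-p)$ in the catalog. These contributions add up, because the sets $Z_{j-1}\setminus Z_j$ are disjoint.

\begin{theorem}\label{th:lower}
Let $v_0\in\cV^\circ$ satisfy $q(v_0)>0$ and $z(v_0)>0$.
\begin{itemize}
\item[\rm(i)] Let $m\geqslant0$ be an integer and $b<b_{m+1}(v_0)$. There are $\underline C>0$ and $T_0$ such that, for $T\geqslant T_0$, every policy with $\E[\vol(F_T)]\leqslant b$ under all $v\in\cV$ satisfies
\[
\Delta_\pi(T)\geqslant\underline C\,T^{\theta_m}.
\]
\item[\rm(ii)] There are $\underline C>0$ and $T_0$ such that, for $T\geqslant T_0$, every policy satisfies $\Delta_\pi(T)\geqslant\underline C\,T^{2/3}$.
\end{itemize}
\end{theorem}

For their instance, part (ii) is the lower bound of \citet{PBM}; we include it to cover all $c$ and $w$. Under Assumption~\ref{A} we have $b_m(v_0)=b_m$, so Theorems~\ref{th:upper} and~\ref{th:lower} immediately give the full staircase.

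\begin{theorem}\label{th:stair}
Suppose that Assumption~\ref{A} holds, and let $b\in[c,1]$. Let $m$ be the largest element of $\{0,1,\ldots,\infty\}$ with $b_m\leqslant b$. There are $\underline C,\overline C>0$ such that, for all sufficiently large $T$,
\[
\underline C\,T^{\theta_m}\leqslant\Delta^*(T,b)\leqslant\overline C\,T^{\theta_m}(\log T)^{1-\theta_m}.
\]
In particular, $\Delta^*(T,b)=T^{2/3+o(1)}$ if and only if $b\geqslant c(1+\log(1/c))$.
\end{theorem}

\section{General classes and unknown horizons}\label{sec:ext}
We now examine the roles of Assumption~\ref{A} and of the known horizon. The proofs are in Appendix~B.

\subsection{General classes of preference functions}
Assumption~\ref{A} fails if $w(0)=0$ or if $L$ is small. The jumps are then governed by the ties that $\cV$ does admit. For $1\leqslant m\leqslant\infty$ let
\[
\overline b_m:=\sup_{v\in\cV}b_m(v),\qquad\underline b_m:=\sup_{v\in\cV^\circ}b_m(v).
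\]
\begin{theorem}\label{th:general}
For every $w$, $c$ and $\cV$ the following holds.
\begin{itemize}
\item[\rm(i)] If $1\leqslant m\leqslant\infty$ and $b>\overline b_m$, then $\Delta^*(T,b)=\mathcal{O}(T^{\theta_m}(\log T)^{1-\theta_m})$.
\item[\rm(ii)] If $0\leqslant m<\infty$ and $c\leqslant b<\underline b_{m+1}$, then $\Delta^*(T,b)=\Omega(T^{\theta_m})$.
\item[\rm(iii)] For $\nu\geqslant1$, let $\cV_\nu$ be the class with parameters $(\vmin/\nu,\nu\vmax,\nu L)$. For all but countably many $\nu$, this class has $\underline b_m=\overline b_m$ for every $m$. As $\nu\to\infty$, both numbers converge to $b_m$.
\end{itemize}
\end{theorem}
Consequently, there is no marginal revenue function for which the volumes $b_m$ in Theorem~\ref{th:upper} can be lowered uniformly over Lipschitz classes.

\subsection{Unknown horizon}\label{sec:anytime}
Our combs are evenly spread at the finest scale that can be resolved in $T$ periods, and this is where knowledge of $T$ saves catalog volume. No fixed set of volume less than one is evenly spread at all scales, unless it is a null set. A \emph{horizon-free} policy is a single policy that generates an infinite sequence $S_1,S_2,\ldots$. For such policies the observation of \citet{PBM} on exploration holds in the strongest sense.

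\begin{theorem}\label{th:anytime}
Suppose that Assumption~\ref{A} holds. Let $\pi$ be a horizon-free policy that obeys a budget $b<1$ for all $T$. Then there are $v\in\cV$ and $\underline C>0$ such that $\Delta_\pi(T,v)\geqslant\underline C\,T$ for all $T$.
\end{theorem}
For $b=1$, restarting SRP$(\infty,c)$ on doubling horizons gives a horizon-free policy with regret $\mathcal{O}(T^{2/3}(\log T)^{1/3})$. The staircase thus collapses to a single jump at $b=1$.

\section{Numerical illustration}\label{sec:num}
Table~\ref{tab} evaluates \eqref{eq:steps}. The first step recovers more than two thirds of the difference between the exponents $3/4$ and $2/3$. Later steps gain little: $b_\infty-b_m\sim c\log^2(1/c)/(2m)$ decays slowly, whereas $\theta_m-\frac23=\frac23(3^{m+2}-1)^{-1}$ decays geometrically.

\begin{table}[ht]
\centering
\begin{tabular}{|l|ccccc|}
\hline
$m$ & $0$ & $1$ & $2$ & $3$ & $\infty$\\
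\hline
Exponent $\theta_m$ & $3/4$ & $9/13$ & $27/40$ & $81/121$ & $2/3$\\
\hline
$b_m$ for $c=0.10$ & 0.100 & 0.190 & 0.237 & 0.261 & 0.330\\
$b_m$ for $c=0.25$ & 0.250 & 0.438 & 0.500 & 0.528 & 0.597\\
$b_m$ for $c=0.50$ & 0.500 & 0.750 & 0.793 & 0.809 & 0.847\\
\hline
\end{tabular}
\caption{The smallest budget at which each regret exponent is attainable under Assumption~\ref{A}.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}
A seller who knows her horizon can attain the optimal regret exponent while offering only a fraction $c(1+\log(1/c))$ of the product space. In the worst case no smaller fraction suffices, and Theorem~\ref{th:stair} gives the exponent for every smaller budget.

Some questions remain. First, our bounds differ by a factor $(\log T)^{1-\theta_m}$. Second, without Assumption~\ref{A} we do not determine the exponent for $b\in[\underline b_m,\overline b_m]$, and we give no lower bound for classes without ties. Third, Theorem~\ref{th:anytime} concerns a budget that holds almost surely. We do not know the best horizon-free policy when the budget has to hold only in expectation.

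\section*{Appendix A: Mathematical proofs of Section~\ref{sec:main}}

\subsection*{A.1. Full information}
\subsubsection*{Proof of Lemma~\ref{lem:full}.}
(i) For $S\in\cS$ we have $G(S;f,\ell)\geqslant0$ and
\[
\int_Sf+G(S;f,\ell)=\ell c+\int_0^1(f-\ell)^+.
\]
If $\ell=0$, then $G$ vanishes at $\{f>0\}\in\cS$. If $\ell>0$, it vanishes at any set of volume $c$ that lies between $\{f>\ell\}$ and $\{f\geqslant\ell\}$.

(ii) Let $\ell=\lev_{[0,1]}(f)$. The volume of $\{f\geqslant u\}$ is less than $c$ for $u>\ell$ and at least $c$ for $0<u<\ell$. Letting $u\to\ell$ from both sides shows that $\ell$ is a threshold. If $|f-\tilde f|\leqslant\xi$ on $A$, then $\{f\geqslant u\}\cap A\subseteq\{\tilde f\geqslant u-\xi\}$. Hence $\lev_A(\tilde f)\geqslant\lev_A(f)-\xi$, and symmetry completes the argument.

(iii) The maximum exists by (i) and (ii). The first factor in \eqref{eq:lin} lies in $[1,1+\vmax]$. Therefore $\inf_S(\varrho-r(S,v))=0$ if and only if $\inf_S\bigl(\varrho-\int_Sv(w-\varrho)\bigr)=0$.

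(iv) Apply \eqref{eq:lin} to $v$ and to $\tilde v$ with $\varrho=r(S,v)$, and subtract. This gives
\[
\Bigl(1+\int_S\tilde v\Bigr)\bigl(r(S,\tilde v)-\varrho\bigr)=\int_S(\tilde v-v)(w-\varrho),
\]
and $|w-\varrho|\leqslant1$. \hfill$\Box$

\subsection*{A.2. The upper bound}
\subsubsection*{Proof of Proposition~\ref{prop:update}.}
The state $\sigma_0$ is valid because $|h-\ell|\leqslant2\vmax\leqslant4K$. Let $\sigma$ be valid. Then $P\subseteq\{h>\ell\}$ and $\{h\geqslant\ell\}\subseteq A$.

(i) By \eqref{eq:gap} it suffices to bound the three terms of $G(S(\sigma);h,\ell)$. The first vanishes: if $\ell>0$, then $\vol(A)\geqslant c$ and hence $\vol(S(\sigma))=c$. The second comes from $U\cap\{h>\ell\}$, whose volume is at most $\min\{q,\vol(U)\}$. The third comes from $U\cap S(\sigma)$, whose volume is $d\vol(U)=\min\{q,\vol(U)\}$. Both integrands are at most $4K\delta$ on $U$.

(ii) If $d=0$, then $\sigma'=\sigma$ and $\err(\sigma')=0$. Let $d>0$, and note that $1/N\leqslant T^{-1/3}\leqslant\delta'\leqslant2(\Lambda/(\mu dn))^{1/3}$. It suffices to show that, with the stated probability, $\sigma'$ is valid and has width at most $\delta'$. Indeed, neither $q$ nor $\vol(U)$ can increase, so that then
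\[
\err(\sigma')\leqslant\delta'\,d\vol(U)\leqslant2\bigl(\Lambda/(\mu n)\bigr)^{1/3}.
\]
If $\delta'\geqslant\delta$ there is nothing left to prove, so let $\delta'<\delta\leqslant1$.

\smallskip\noindent$\rhd$ Step 1: estimating $v$. By Bernstein's inequality, a binomial variable $Y$ with parameters $(n,u)$ satisfies
\[
|Y/n-u|\leqslant\sqrt{2u\Lambda/n}+\Lambda/n
\]
with probability at least $1-2e^{-\Lambda}$. We assume this for $n_\emptyset$ and for all $n_B$. The excluded event has probability at most $2(N+1)T^{-3}\leqslant6T^{-2}$.

Let $p_\emptyset:=1/(1+\int_Sv)\geqslant1/(1+\vmax)$ and $\hat p_\emptyset:=\max\{n_\emptyset/n,1/(1+\vmax)\}$. Since $\Lambda/n\leqslant\delta'^2$, we have $|\hat p_\emptyset-p_\emptyset|\leqslant3\delta'$. Let $B\subseteq A$ be a cell of width $\delta'$, let $y:=\vol(S\cap B)$, and let $v_B$ be the average of $v$ over $S\cap B$. Then $y\geqslant\mu d\delta'$, so $\Lambda/(ny)\leqslant\delta'^2$. As $n_B$ is binomial with parameters $(n,p_\emptyset v_By)$,
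\[
\Bigl|\frac{n_B}{ny}-p_\emptyset v_B\Bigr|\leqslant(\sqrt{2\vmax}+1)\,\delta'.
\]
On $B$ we have $\hat v=n_B/(ny\hat p_\emptyset)$, and therefore
\[
|\hat v-v_B|\leqslant(1+\vmax)(\sqrt{2\vmax}+1+3\vmax)\,\delta'\leqslant4(1+\vmax)^2\delta'.
\]
Hence $\sup_A|\hat v-v|\leqslant K_0\delta'$, where $K_0:=4(1+\vmax)^2+L$.

\smallskip\noindent$\rhd$ Step 2: estimating $h$ and $\ell$. By Lemma~\ref{lem:full}(i) and \eqref{eq:gap}, the set $A$ contains an optimal assortment. Lemma~\ref{lem:full}(iv) then gives $|\hat\varrho-\varrho^*|\leqslant K_0\delta'$. Consequently
\[
\sup_A|\hat h-h|\leqslant K_0\delta'+\vmax(Q\delta'+K_0\delta')\leqslant K\delta'.
\]
Since $\{h\geqslant\ell\}\subseteq A$, we have $\lev_A(h)=\ell$. By Lemma~\ref{lem:full}(ii), $|\hat\ell-\ell|\leqslant K\delta'$.

It follows that $h>\ell$ on the newly accepted cells, $h<\ell$ on the newly rejected cells, and $|h-\ell|\leqslant4K\delta'$ on the remaining cells of $U$. In particular $\vol(P')\leqslant\vol\{h>\ell\}\leqslant c$. So the state $(P',A',\delta')$ is returned, and it is valid. \hfill$\Box$

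\subsubsection*{Proof of Proposition~\ref{prop:catalog}.}
Let $D_0:=0$ and $D_j:=q/(q+z_j)$ for $j\in[k]$. The numbers $q_j$ and $z_j$ are non-increasing in $j$, so $D_0\leqslant\dots\leqslant D_k\leqslant1$ and $d_j\leqslant D_j$. We bound the volume of $F':=\bigcup_{j=1}^{k+1}S(\sigma_j)$ on one comb at a time.

Consider $\Gamma[D_{j-1},D_j)$ with $j\in[k]$. For $i<j$ we have $d_i\leqslant D_{j-1}$, so $S(\sigma_i)$ meets this comb only within $P_i\subseteq A_j$. For $i\geqslant j$ we have $S(\sigma_i)\subseteq A_j$. Hence
\begin{equation}\label{eq:comb}
\vol\bigl(F'\cap\Gamma[D_{j-1},D_j)\bigr)\leqslant(D_j-D_{j-1})\vol(A_j)\leqslant(D_j-D_{j-1})(c+z_j).
\end{equation}
For $i\leqslant k$, the set $S(\sigma_i)$ meets $\Gamma[D_k,1)$ only within $P_i\subseteq S(\sigma_{k+1})$. The set $S(\sigma_{k+1})$ meets each cell of width $1/N$ in an initial segment, of relative length $y$ say, and $(y-D_k)^+\leqslant(1-D_k)y$. Hence $\vol(F'\cap\Gamma[D_k,1))\leqslant(1-D_k)c$.

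Adding these bounds and substituting $z_j=q(1/D_j-1)$ gives
\[
\vol(F')\leqslant c+\sum_{j=1}^k(D_j-D_{j-1})z_j=c+q\Bigl(k-\frac{D_1}{D_2}-\dots-\frac{D_{k-1}}{D_k}-D_k\Bigr).
\]
The $k$ subtracted terms have product $D_1$. By the inequality of arithmetic and geometric means,
\[
\vol(F')\leqslant c+kq\bigl(1-D_1^{1/k}\bigr)=c+\varphi_k(q,z_1).
\]
The comb $\Gamma[0,\eta)$ adds at most $\eta$. If $\eta\leqslant D_1$, then $\vol(F\cap\Gamma[0,D_1))\leqslant\eta+(D_1-\eta)(c+z_1)$, which exceeds the right-hand side of \eqref{eq:comb} for $j=1$ by $\eta(1-c-z_1)$. \hfill$\Box$

\subsubsection*{Proof of Theorem~\ref{th:upper}.}
\noindent$\rhd$ Step 1: the catalog. The catalog of GCP has volume at most $c\sum_{j=0}^J\mu_j=c$.

Consider SRP$(m,\mu)$. If $m<\infty$, induction gives $n_j/\Lambda\geqslant(R/\Lambda)^{1+3^{-1}+\dots+3^{-j}}$. Hence $n_{m+1}\geqslant T$, and no stage after stage $m+1$ is reached. If $m=\infty$, finitely many stages are reached. In both cases the catalog is contained in a set $F$ as in Proposition~\ref{prop:catalog}, with $\eta=\mu c$ and a finite $k\leqslant m$; if fewer states occur, we repeat the last one.

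For $\mu=c$ we take $q=c$. Then $\eta=c^2\leqslant c/(c+z_1)$, so
\[
\vol(F_T)\leqslant c+\varphi_k(c,z_1)+c^2(1-c-z_1)\leqslant c+\varphi_k(c,1-c)\leqslant b_m.
\]
The second inequality holds because, for $q=c$ and $y\leqslant1-c$, the integrand in \eqref{eq:phi} is at least $c^2$.

\smallskip\noindent$\rhd$ Step 2: the regret of SRP$(m,\mu)$, for any fixed $\mu$. In this step and the next we may assume that $T\geqslant5$, so that $1\leqslant\Lambda\leqslant R\leqslant T$. There are at most $T$ updates. Applying Proposition~\ref{prop:update} conditionally at the start of each stage, we find that its conclusions hold for all updates with probability at least $1-6/T$. The complementary event contributes at most $6$ to the regret, and we disregard it from here on.

The pilot costs at most $n_0\leqslant2R$. By \eqref{eq:gap} and Proposition~\ref{prop:update}, stage $j\geqslant1$ costs at most
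\[
16K\mu^{-1/3}\,n_j\,(\Lambda/n_{j-1})^{1/3}.
\]
If $m<\infty$, then all $n_j\geqslant\Lambda$, so each of the at most $m+1$ stages costs at most $32K\mu^{-1/3}R$. If $m=\infty$, the bound equals $32K\mu^{-1/3}\Lambda^{1/3}n_{j-1}^{2/3}$. These terms grow geometrically, and $n_{j-1}\leqslant T$ for every stage that is reached. Their sum is therefore $\mathcal{O}(R)$.

\smallskip\noindent$\rhd$ Step 3: the regret of GCP. The stages $0,\ldots,J-1$ last at most $R+J=\mathcal{O}(R)$ periods in total. Let $S$ be the final assortment, and let $\check h$ be obtained by averaging $h$ over the cells of width $1/N$. Since $h$ is $K$-Lipschitz, $|h-\check h|\leqslant K/N$. The copies that form $S$ are disjoint, so $\int_S\check h=\sum_j\mu_j\int_{S(\sigma_j)}\check h$. Using $\sum_j\mu_j=1$, $\mu_j\leqslant2\mu_{j-1}$ and $n_{j-1}\geqslant\mu_{j-1}R$, we obtain
\begin{align*}
\varrho^*-r(S,v)&\leqslant\frac{2K}N+\sum_{j=0}^J\mu_j\Bigl(\varrho^*-\int_{S(\sigma_j)}h\Bigr)\leqslant\frac{10K}N+16K\sum_{j=1}^J\mu_j\Bigl(\frac{\Lambda}{\mu_{j-1}^2R}\Bigr)^{1/3}\\
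&\leqslant\frac{10K}N+32K\Bigl(\frac\Lambda R\Bigr)^{1/3}\sum_{j=1}^J\mu_{j-1}^{1/3}.
\end{align*}
The last sum is at most $5$. Since $T/N\leqslant R$ and $T(\Lambda/R)^{1/3}=R$, the final stage costs $\mathcal{O}(R)$. All constants are independent of $v\in\cV$. \hfill$\Box$

\subsection*{A.3. The lower bound}
We use the notation of Section~\ref{sec:lower}.

\subsubsection*{Proof of Proposition~\ref{prop:move}.}
\noindent$\rhd$ Step 1: $\ell$ is a threshold for $f_\omega$ with high probability. We always have $\{f_\omega>\ell\}\subseteq H$. So $\ell$ is a threshold on the event $\mathcal{G}:=\{\vol\{f_\omega\geqslant\ell\}\geqslant c\}$.

The set $\{f_\omega\geqslant\ell\}$ contains the disjoint sets $Z_M$ and $\{h>\ell/(1-\kappa\delta_1)\}$. The volume of the second set tends to $c-q$ as $\delta_1\to0$. The volume of $Z_M$ has mean $(q+z)p^M>q$. It is a sum of $1/\delta_1$ independent terms in $[0,\delta_1]$, one for each cell of width $\delta_1$, so its variance is at most $\delta_1$. By Chebyshev's inequality there is a $\bar\delta>0$ such that $\P(\mathcal{G})\geqslant1-\varepsilon$ whenever $\delta_1\leqslant\bar\delta$.

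On $\mathcal{G}$, equation \eqref{eq:lin} and Lemma~\ref{lem:full}(i) give, for all $S\in\cS$,
\begin{equation}\label{eq:lowgap}
(1+\vmax)\bigl(s-r(S,v_\omega)\bigr)\geqslant s-\lambda_\omega\int_Sf_\omega=\lambda_\omega\,G(S;f_\omega,\ell)\geqslant G(S;f_\omega,\ell).
\end{equation}

\noindent$\rhd$ Step 2: the cost of products outside $H\cup Z_j$. Choose $\zeta\in(0,\ell]$ with $\vol\{\ell-\zeta<h<\ell\}\leqslant\varepsilon$, and let $\gamma:=\min\{\zeta,\ell\kappa\psi(\varepsilon/2)\}$. The complement of $H\cup Z_j$ consists of $\{h<\ell\}$ and $Z\setminus Z_j$.

If $h(x)\leqslant\ell-\zeta$, then $f_\omega(x)\leqslant h(x)^+\leqslant\ell-\zeta$. If $x\in Z\setminus Z_j$, then $x$ lies in a dented cell of width at least $\delta_j$, and $\ell-f_\omega(x)=\ell g_\omega(x)$. This is at least $\ell\kappa\delta_j\psi(\varepsilon/2)$ unless $x$ lies in the first or last fraction $\varepsilon/2$ of its cell. Thus $\ell-f_\omega\geqslant\gamma\delta_j$ outside $H\cup Z_j$, except on a set of volume at most $2\varepsilon$. Since also $\ell\geqslant\gamma\delta_j$,
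\[
G(S;f_\omega,\ell)\geqslant\gamma\delta_j\Bigl(c-\vol(S)+\vol\bigl(S\setminus(H\cup Z_j)\bigr)-2\varepsilon\Bigr)=\gamma\delta_j\bigl(Y_j(S)-2\varepsilon\bigr).
\]
Combine this with \eqref{eq:lowgap} on $\mathcal{G}$, and use $Y_j\leqslant1$ outside $\mathcal{G}$. Because $s-r(S_u,v_\omega)\geqslant0$, we get
\[
\E[Y_j(S_u)]\leqslant3\varepsilon+\frac{1+\vmax}{\gamma\delta_j}\,\E\bigl[s-r(S_u,v_\omega)\bigr].
\]
Averaging over $u\in[t]$ proves the claim with $C_1:=(1+\vmax)/\gamma$. \hfill$\Box$

\subsubsection*{Proof of Proposition~\ref{prop:blind}.}
\noindent$\rhd$ Step 1: the information in one period. Let $v^0,v^1\in\cV$ and $S\in\cS$, and put $a_i:=1+\int_Sv^i\geqslant1$. Using $\log u\leqslant u-1$ twice, the Kullback--Leibler divergence between the two choice distributions is
\begin{equation}\label{eq:KL}
\frac1{a_0}\int_Sv^0\log\frac{v^0}{v^1}+\log\frac{a_1}{a_0}\leqslant\frac1{a_0}\int_S\Bigl(v^0\log\frac{v^0}{v^1}-v^0+v^1\Bigr)\leqslant\frac{\|v^0-v^1\|_2^2}{\vmin}.
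\end{equation}

\noindent$\rhd$ Step 2: flipping one bit. Fix a cell $B$ of width $\delta_j$, and condition on all bits other than $\omega_{j,B}$. These bits determine $E_{j-1}$. If $B\not\subseteq E_{j-1}$, then $B$ contributes to neither expectation in the claim, so suppose that $B\subseteq E_{j-1}$. Let the superscript $i\in\{0,1\}$ indicate that $\omega_{j,B}=i$.

The functions $g^0$ and $g^1$ agree outside $B$, and both take values in $[0,\kappa\delta_j]$ on $B$. The maxima that define $\lambda^0$ and $\lambda^1$ are at least $s/2$ and differ by at most $\vmax\kappa\delta_j^2$. Hence $|\lambda^0-\lambda^1|\leqslant4\vmax\kappa\delta_j^2/s$. Since $\lambda^i\leqslant2$,
\[
\|v^0-v^1\|_2\leqslant\vmax\bigl(|\lambda^0-\lambda^1|+2\|g^0-g^1\|_2\bigr)\leqslant C_0\,\vmin^{1/2}\kappa\,\delta_j^{3/2},\qquad C_0:=\frac{\vmax\,(4\vmax/s+2)}{\vmin^{1/2}}.
\]
By \eqref{eq:KL} and the chain rule, the two laws of the seeds and $X_1,\ldots,X_t$ have divergence at most $tC_0^2\kappa^2\delta_j^3\leqslant2C_0^2\kappa^2$. By Pinsker's inequality their total variation distance is at most $C_0\kappa$.

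Let $e_i$ be the expectation of $\vol(W\cap Z\cap B)$ under $v^i$. This volume lies in $[0,\delta_j]$, so $|e_0-e_1|\leqslant C_0\kappa\delta_j$. Therefore
\[
(1-p)\,e_0\geqslant(1-p)\bigl((1-p)e_0+p\,e_1\bigr)-C_0\kappa\delta_j.
\]
The left-hand side is the conditional expectation of $\vol(W\cap(Z_{j-1}\setminus Z_j)\cap B)$, and $(1-p)e_0+pe_1$ is that of $\vol(W\cap Z_{j-1}\cap B)$. Take expectations and sum over the $1/\delta_j$ cells. \hfill$\Box$

\subsubsection*{Proof of Theorem~\ref{th:lower}.}
(i) Let $M:=m+1$. At $p=(q/(q+z))^{1/M}$ we have $c+Mq(1-p)=b_M(v_0)>b$. We can therefore choose a slightly larger $p<1$, which satisfies \eqref{eq:p}, and an $\varepsilon\in(0,1)$ such that
\begin{equation}\label{eq:slack}
c+Mq(1-p)-(5M+4)\varepsilon>b.
\end{equation}
Let $\kappa:=\min\{\kappa_0,\varepsilon/C_0\}$, and let $C_1$ and $\bar\delta$ be as in Proposition~\ref{prop:move}.

Put $R:=T^{\theta_m}$, $\tau_0:=R$, and $\tau_j:=R\,\tau_{j-1}^{1/3}$ for $j\in[M]$. Then $1\leqslant\tau_0\leqslant\dots\leqslant\tau_M=T$. Let $t_j:=\lceil\tau_j\rceil\leqslant T$. For $j\in[M]$, let $\delta_j$ be the power of two in $(\frac12\tau_{j-1}^{-1/3},\tau_{j-1}^{-1/3}]$. Then
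\begin{equation}\label{eq:scales}
t_j\delta_j\geqslant R/2\quad(0\leqslant j\leqslant M),\qquad t_{j-1}\delta_j^3\leqslant2\quad(1\leqslant j\leqslant M),
\end{equation}
and $\delta_1\leqslant\bar\delta$ for all sufficiently large $T$.

Suppose that $\Delta_\pi(T)\leqslant\varepsilon R/(2C_1)$. Let $W_j$ be the assortment offered in a period drawn uniformly from $[t_j]$, independently of everything else. Proposition~\ref{prop:move} and \eqref{eq:scales} give $\E[Y_j(W_j)]\leqslant4\varepsilon$ for $j=0,\ldots,M$. By Proposition~\ref{prop:blind}, \eqref{eq:Y} and \eqref{eq:scales},
\[
\E\bigl[\vol\bigl(W_{j-1}\cap(Z_{j-1}\setminus Z_j)\bigr)\bigr]\geqslant(1-p)(q-4\varepsilon)-\varepsilon\geqslant q(1-p)-5\varepsilon,\qquad j\in[M].
\]
The sets $Z_0\setminus Z_1,\ldots,Z_{M-1}\setminus Z_M$ and $H\cup Z_M$ are disjoint, and every $W_j$ is contained in $F_T$. Hence
\begin{align*}
\E[\vol(F_T)]&\geqslant\E\bigl[\vol\bigl(W_M\cap(H\cup Z_M)\bigr)\bigr]+\sum_{j=1}^M\E\bigl[\vol\bigl(W_{j-1}\cap(Z_{j-1}\setminus Z_j)\bigr)\bigr]\\
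&\geqslant c-4\varepsilon+M\bigl(q(1-p)-5\varepsilon\bigr).
\end{align*}
By \eqref{eq:slack} this exceeds $b$. Since all $v_\omega$ belong to $\cV$, this contradicts the assumption on the policy. The claim follows with $\underline C:=\varepsilon/(2C_1)$.

(ii) Let $M:=1$, let $p$ satisfy \eqref{eq:p}, and let $\varepsilon:=q(1-p)/10$. Choose $\kappa$, $C_1$ and $\bar\delta$ as above. Let $\delta_1$ be the power of two in $(\frac12T^{-1/3},T^{-1/3}]$, with $T$ so large that $\delta_1\leqslant\bar\delta$. Let $W$ be the assortment offered in a uniformly drawn period of $[T]$.

If $\Delta_\pi(T)\leqslant\varepsilon T^{2/3}/(2C_1)$, then $\E[Y_1(W)]\leqslant4\varepsilon$ by Proposition~\ref{prop:move}. By \eqref{eq:Y} and $Z_1\subseteq Z_0$, we also have $\E[\vol(W\cap Z_0)]\geqslant q-4\varepsilon$. Proposition~\ref{prop:blind} now gives
\[
4\varepsilon\geqslant\E[Y_1(W)]\geqslant\E\bigl[\vol\bigl(W\cap(Z_0\setminus Z_1)\bigr)\bigr]\geqslant q(1-p)-5\varepsilon=5\varepsilon,
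\]
a contradiction. \hfill$\Box$

\section*{Appendix B: Mathematical proofs of Section~\ref{sec:ext}}

\subsubsection*{Proof of Theorem~\ref{th:general}.}
(i) Choose $\mu\in(0,1]$ with $\overline b_m+2\mu\leqslant b$. For $\xi>0$ and $v\in\cV$ let
\[
q_\xi(v):=c-\vol\{h>\ell+\xi\},\qquad z_\xi(v):=\bigl(\vol\{h\geqslant\ell-\xi\}-c\bigr)^+.
\]
These numbers decrease to $q(v)$ and $z(v)$ as $\xi\downarrow0$. We claim that, for some $\xi>0$,
\begin{equation}\label{eq:compact}
c+\varphi_m\bigl(q_\xi(v),z_\xi(v)\bigr)\leqslant\overline b_m+\mu\qquad\text{for all }v\in\cV.
\end{equation}
Otherwise there are $\xi_n\to0$ and $v_n\in\cV$ that violate \eqref{eq:compact}. By the Arzel\`a--Ascoli theorem we may assume that $v_n\to v\in\cV$ uniformly. By Lemma~\ref{lem:full}(ii) and (iv),
\[
\xi_n':=\xi_n+\sup\bigl|(h_n-\ell_n)-(h-\ell)\bigr|\to0.
\]
Moreover, $q_{\xi_n}(v_n)\leqslant q_{\xi_n'}(v)$ and $z_{\xi_n}(v_n)\leqslant z_{\xi_n'}(v)$. Since $\varphi_m$ is monotone and continuous, it follows that $b_m(v)\geqslant\overline b_m+\mu$, which is impossible.

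Run SRP$(m,\mu)$ with the following safeguard. If the next assortment would take the volume of the catalog above $b$, repeat the previous assortment until the end. The pilot has volume $\mu c\leqslant b$, so this policy obeys the budget.

Consider the policy without the safeguard, on the event that the conclusions of Proposition~\ref{prop:update} hold for all updates. This event has probability at least $1-6/T$. The width of $\sigma_1$ is at most $2(\Lambda/(\mu cn_0))^{1/3}$, which is below $\xi/(4K)$ for large $T$. Validity then gives $\{h>\ell+\xi\}\subseteq P_1$ and $A_1\subseteq\{h\geqslant\ell-\xi\}$. Hence $q_1\leqslant q_\xi(v)$ and $z_1\leqslant z_\xi(v)$. Proposition~\ref{prop:catalog}, with $q\downarrow q_\xi(v)$, and \eqref{eq:compact} yield
\[
\vol(F_T)\leqslant\overline b_m+\mu+\mu c\leqslant b.
\]
On this event the safeguard is therefore never used, and Step~2 of the proof of Theorem~\ref{th:upper} gives the regret bound.

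(ii) There is a $v_0\in\cV^\circ$ with $b_{m+1}(v_0)>b\geqslant c$. This forces $q(v_0)>0$ and $z(v_0)>0$, so Theorem~\ref{th:lower}(i) applies.

(iii) For $\nu'<\nu$ we have $\cV_{\nu'}\subseteq\cV_\nu^\circ$, and thus $\overline b_m(\nu')\leqslant\underline b_m(\nu)\leqslant\overline b_m(\nu)$. So $\underline b_m(\nu)=\overline b_m(\nu)$ at every $\nu>1$ at which the monotone function $\overline b_m(\cdot)$ is continuous. This excludes countably many $\nu$ for each of countably many $m$.

Since $q(v)\leqslant c$ and $z(v)\leqslant1-c$, we have $\overline b_m(\nu)\leqslant b_m$. Conversely, let $x_0\in(0,1-c)$ and $s:=w(x_0)/2>0$. The function \eqref{eq:flat} is positive and Lipschitz, so it belongs to $\cV_\nu^\circ$ for large $\nu$. For these $\nu$ we have $\underline b_m(\nu)\geqslant c+\varphi_m(c,1-c-x_0)$, and the right-hand side tends to $b_m$ as $x_0\downarrow0$. \hfill$\Box$

\subsubsection*{Proof of Theorem~\ref{th:anytime}.}
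Since $\vmin\leqslant v\leqslant\vmax$, the laws of the seed and the first $t$ choices under different $v\in\cV$ have the same null sets. Hence
\[
\beta:=\sup_t\,\operatorname{ess\,sup}\vol(F_t)\leqslant b<1
\]
does not depend on $v$. The set $F_\infty:=\bigcup_tF_t$ has volume at most $\beta$ almost surely, under every $v\in\cV$.

Let $y:=\min\{c,(1-\beta)/2\}$ and $\varepsilon:=y/4$. Choose $t$ such that $\vol(F_t)>\beta-\varepsilon$ with positive probability. Every Borel set is within $\varepsilon$, in measure, of a finite union of cells, and there are countably many such unions. So for one of them, say $D$, the event
\[
\mathcal{E}:=\{\vol(F_t)>\beta-\varepsilon,\ \vol(F_t\,\triangle\,D)\leqslant\varepsilon\}
\]
has positive probability under every $v\in\cV$. In particular $\vol(D)\leqslant\beta+\varepsilon\leqslant1-y$. Let $D'$ be a finite union of intervals that is disjoint from $D$ and has volume $y$. On $\mathcal{E}$ we have $\vol(F_\infty\cap D)\geqslant\beta-2\varepsilon$. Hence, almost surely on $\mathcal{E}$,
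\begin{equation}\label{eq:missed}
\vol(D'\setminus F_\infty)\geqslant y-2\varepsilon>0.
\end{equation}

Let $g\geqslant0$ be continuously differentiable, positive almost everywhere on $D'$, and zero elsewhere. With $v_0$ as in Assumption~\ref{A}, put
\[
\lambda:=\frac c{c+\int_0^1g},\qquad v:=\lambda\,v_0\,(1+g),\qquad\ell:=\frac{\lambda s}c.
\]
After multiplying $g$ by a small positive constant we have $v\in\cV$. The function $v\,(w-s)=\ell(1+g)$ has threshold $\ell$, because $y\leqslant c$. Its maximal integral over $\cS$ is $\ell(c+\int g)=s$, so $\varrho^*(v)=s$. By \eqref{eq:lin} and Lemma~\ref{lem:full}(i), in every period $u$,
\[
\varrho^*(v)-r(S_u,v)\geqslant\frac\ell{1+\vmax}\int_{D'\setminus S_u}g\geqslant\frac\ell{1+\vmax}\int_{D'\setminus F_\infty}g.
\]
The right-hand side does not depend on $u$, and by \eqref{eq:missed} its expectation under $v$ is positive. \hfill$\Box$

\end{document}
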